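\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem*{Asymptotics}{Asymptotics}
\newtheorem{Example}{Example}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{Concentration of the penalized least squares estimator along the whole regularization path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares in Gaussian regression with penalty $\lambda^2\I^q$, where $\I$ is an arbitrary seminorm. For $q=2$ and one fixed $\lambda$, Muro and van de Geer showed that the trade-off between error and penalty concentrates around a nonrandom quantity $R_0$, with deviations of order at most $(nR_0^2)^{1/4}/\sqrt n$ when $nR_0^2$ is large. We prove a bound of order $\sqrt{\log(nR_0^2)/((q-1)n)}$ that holds for all $\lambda>0$ simultaneously, for each $q\in(1,2]$. It therefore covers every data-driven tuning rule. We show that this order is attained, and that for squared Hilbertian seminorms the logarithm improves to an iterated logarithm. Finally, under a condition on the richness of the class, we bound from below the tails of the trade-off, the estimation error and the roughness of the estimator.
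\end{abstract}

\section{Introduction}\label{S:Intro}

Suppose that we observe
\[
Y_i=f^0(x_i)+\epsilon_i,\quad i=1,\dots,n,
\]
with fixed covariates $x_i$ and independent standard Gaussian errors $\epsilon_i$. The unknown $f^0$ belongs to a linear space $\F$ carrying a seminorm $\I$. We identify a function with its vector of values at the covariates and assign to a vector the infimum of $\I$ over its interpolants. Thus $\F$ is a subspace of $\mathbb{R}^n$. We write $\langle u,v\rangle_n:=u^Tv/n$ and $\|u\|_n^2:=\langle u,u\rangle_n$.

For $q\in[1,2]$ and $\lambda>0$, the estimator and the trade-off of a function $f$ are
\[
\hat f_\lambda:=\argmin_{f\in\F}\big\{\|Y-f\|_n^2+\lambda^2\I^q(f)\big\},\qquad
\tau_\lambda^2(f):=\|f-f^0\|_n^2+\lambda^2\I^q(f).
\]
Put $\hat\tau_\lambda:=\tau_\lambda(\hat f_\lambda)$. Building on Chatterjee (2014), Muro and van de Geer (2015, Theorem 1) prove that for $q=2$, fixed $\lambda$ and $x>0$,
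\begin{equation}\label{eq:MvdG}
\PP\left(\left|\frac{\hat\tau_\lambda}{R_0}-1\right|\ge x\right)\le3\exp\left(-\frac{x^4\,nR_0^2}{32(1+x)^2}\right),
\end{equation}
where $R_0=R_0(\lambda)$ is the nonrandom quantity defined below. They leave aside $q<2$, because their argument needs the square root of the penalty to be convex.

Later work on this question also keeps the penalty fixed. Van de Geer and Wainwright (2017) show that the error $\|\hat f_\lambda-f^0\|_n$ has sub-Gaussian deviations from its mean; see also Bellec and Tsybakov (2016). For bounded classes they treat the trade-off as well, with a one-sided result when $1<q<2$. Bellec (2017) extends Chatterjee's variational description of the error to convex penalties. For a convex constraint, Pathak and Zhivotovskiy (2026) and Pathak (2026) compare Chatterjee's radius with moments of the error, and Shang (2026) finds its order in several examples.

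In practice, however, $\lambda$ is chosen from the data, and then \eqref{eq:MvdG} does not apply. Control that is uniform in the tuning parameter is known for ordered linear smoothers (Kneip (1994)), and for the Lasso with Gaussian design over a compact range of $\lambda$ (Miolane and Montanari (2021)). We know of no such result for the trade-off with a general seminorm.

Our aim is to find the exact cost of this uniformity. Theorem \ref{T:uniform} bounds $|\hat\tau_\lambda-R_0(\lambda)|$ over all of $(0,\infty)$, for each $q\in(1,2]$ and with no assumption on $\I$, $f^0$ or the design. For large $nR_0^2$, the bound is of smaller order than what \eqref{eq:MvdG} gives at a single $\lambda$. Theorem \ref{T:sharp} shows that it is optimal up to an absolute constant. Theorem \ref{T:LIL} shows that linear smoothers pay less, so they are not the worst case. Theorem \ref{T:lower} gives lower bounds for each individual seminorm in the nonparametric regime.

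We keep the notation of Muro and van de Geer (2015) and drop $\lambda$ from it when no confusion can arise. Let $f_{min}$ minimize $\tau$ and put $R_{min}:=\tau(f_{min})$. For $R\ge R_{min}$, set
\[
M_n(R):=\sup_{\tau(f)\le R}\langle\epsilon,f-f^0\rangle_n,\qquad H_n(R):=M_n(R)-\frac{R^2}{2},
\]
and let $M:=\E M_n$ and $H:=\E H_n$. Then $R_0(\lambda)$ is the maximizer of $H$. By Lemma \ref{L:basic} it exists, and it is unique if $q>1$. For $q=1$ any maximizer may be taken. When $q=2$, we also use
\[
N_\lambda^2(g):=\|g\|_n^2+\lambda^2\I^2(g),\qquad U_\lambda:=\sup_{N_\lambda(g)\le1}\langle\epsilon,g\rangle_n,\qquad W(\lambda):=\E U_\lambda .
\]
The Euclidean norm is $|\cdot|$, and $x_n\asymp y_n$ means that $x_n/y_n$ stays bounded away from zero and infinity.

\subsection{Organization of the paper}

Section \ref{Ss:main} states the theorems. Examples follow in section \ref{Ss:examples} and conclusions in section \ref{Ss:concl}. Section \ref{S:proofs} contains the proofs, and the appendix lists the probabilistic tools that we quote.

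\section{Behavior of $\hat\tau_\lambda$ along the path}

\subsection{Main results}\label{Ss:main}

Our first theorem holds for every seminorm, every $f^0\in\F$ and every $n$.

\begin{Theorem}\label{T:uniform}
Let $q\in(1,2]$ and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all $\lambda>0$,
\begin{equation}\label{eq:main}
\sqrt{(q-1)n}\;\big|\hat\tau_\lambda-R_0(\lambda)\big|\le13+4\sqrt{\log\big(1+nR_0^2(\lambda)\big)}+\sqrt{8t}.
\end{equation}
For $q\in[1,2]$, the same statement holds with the left-hand side replaced by
$\sqrt n\,\big|\|\hat f_\lambda-f^0\|_n-\E\|\hat f_\lambda-f^0\|_n\big|$.
\end{Theorem}

\begin{Asymptotics}
Fix $q\in(1,2]$ and let $d_n\to\infty$. Any random $\hat\lambda$ with $nR_0^2(\hat\lambda)\ge d_n$ satisfies
\[
\frac{\hat\tau_{\hat\lambda}}{R_0(\hat\lambda)}=1+\mathcal{O}_P\left(\sqrt{\frac{\log d_n}{d_n}}\right).
\]
Inequality \eqref{eq:MvdG} gives the remainder $\mathcal{O}_P(d_n^{-1/4})$, and only for nonrandom $\lambda$ and $q=2$. Moreover, if $n\inf_\lambda R_0^2(\lambda)\to\infty$, then $\inf_\lambda\hat\tau_\lambda/\inf_\lambda R_0(\lambda)\to1$ in probability. So to first order no tuning rule, even one that knows $f^0$, has a smaller trade-off than the best nonrandom choice.
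\end{Asymptotics}

\begin{Remark}
The proof uses only that the penalty increases with $\lambda$. Hence $\lambda^2\I^q$ may be replaced by $\I_\lambda^q$, for any family of seminorms $\I_\lambda$ that is pointwise nondecreasing in $\lambda$.
\end{Remark}

\begin{Remark}\label{R:q1}
For $q=1$ the trade-off need not concentrate, even at a fixed $\lambda$. Take $\F=\mathbb{R}^n$, $\I=\|\cdot\|_n$, $f^0=0$ and $\lambda^2/2=\E\|\epsilon\|_n-n^{-1/2}$. Then $\|\hat f\|_n=(\|\epsilon\|_n-\lambda^2/2)_+$ and $R_0^2=1/n+\lambda^2/\sqrt n$. Thus $nR_0^2\to\infty$, but $\hat\tau^2/R_0^2$ converges in law to $(1+Z/\sqrt2)_+$, with $Z$ standard Gaussian.
\end{Remark}

The logarithm and the factor $q-1$ in \eqref{eq:main} are both needed, even when the data may change $\lambda$ by a factor of two only.

\begin{Theorem}\label{T:sharp}
There is an absolute constant $c>0$ with the following property. Fix $q\in(1,2]$. For all large $n$ there exist $\F$, a norm $\I$, a vector $f^0$, a number $\lambda_n^*>0$ and a statistic $\hat\lambda\in[\lambda_n^*,2\lambda_n^*]$ such that $nR_0^2(\hat\lambda)\asymp n^{4/5}$ and, with probability tending to one,
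\[
\sqrt{(q-1)n}\,\big(\hat\tau_{\hat\lambda}-R_0(\hat\lambda)\big)\ge c\sqrt{\log\big(1+nR_0^2(\hat\lambda)\big)} .
\]
\end{Theorem}

For $q=2$, this effect requires both a nonlinear estimator and a signal that is penalized.

\begin{Theorem}\label{T:LIL}
Let $q=2$. Suppose that $\I^2$ is a quadratic form, or that $\I(f^0)=0$. For an absolute constant $C$ and every $t>0$, with probability at least $1-e^{-t}$, simultaneously for all $\lambda>0$,
\[
\sqrt n\,\big|\hat\tau_\lambda-R_0(\lambda)\big|\le C\sqrt{1+t+\log\log\big(e+nR_0^2(\lambda)\big)} .
\]
\end{Theorem}

\begin{Remark}
This order is also optimal. Take $\F=\mathbb{R}^n$, $f^0=0$ and $\I^2(f)=\sum_iA^{2i}f_i^2/n$. Then $n\hat\tau_\lambda^2=\sum_i\epsilon_i^2/(1+\lambda^2A^{2i})$ and $R_0=\E\hat\tau_\lambda$. At $\lambda=A^{-m-1/2}$, $m\le n$, the sum tends to $\epsilon_1^2+\dots+\epsilon_m^2$ as $A\to\infty$. By the law of the iterated logarithm, $\log\log$ cannot be replaced by a function of smaller order.
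\end{Remark}

Theorem \ref{T:sharp} concerns one constructed norm. To obtain lower bounds for a given seminorm, we need to know that the class is rich.

\begin{Condition}\label{C:width}
There are $\alpha\in(0,2)$ and $c_1,c_2>0$ such that, with $\delta_n:=n^{-1/(2+\alpha)}$, for each fixed $k>0$ and all large $n$,
\[
c_1k^{-\alpha/2}\delta_n\le W(k\delta_n)\le c_2k^{-\alpha/2}\delta_n .
\]
\end{Condition}

This follows from the entropy condition of Muro and van de Geer (2015). Indeed, their Lemma 4 places $M(R)/R$ between two constant multiples of $(n\lambda^\alpha)^{-1/2}$. Also $M(R)/R\to W(\lambda)$ as $R\to\infty$, because $|\tau_\lambda(f)-N_\lambda(f-f^0)|\le\lambda\I(f^0)$.

Write $\PP_a$ and $R_{0,a}$ for the probability and for $R_0$ when the true function is $af^0$.

\begin{Theorem}\label{T:lower}
Let $q=2$. Assume Condition \ref{C:width} and $\I(f^0)=\mathcal{O}(1)$. Fix $B\ge1$ and put $\Lambda:=[\delta_n/B,B\delta_n]$. There are constants $c,C>0$ such that the following holds for all large $n$.
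\begin{enumerate}
\item[(i)] With probability at least $1-3\exp(-cn\delta_n^2)$, for all $\lambda\in\Lambda$,
\[
c\delta_n\le\|\hat f_\lambda-f^0\|_n\le C\delta_n,\qquad c\le\I(\hat f_\lambda)\le C .
\]
\item[(ii)] For every $\lambda\in\Lambda$ and every $s\ge0$,
\[
c\,e^{-Cs^2}\le\int_0^1\PP_a\Big(\hat\tau_\lambda\ge R_{0,a}(\lambda)+\frac{s}{\sqrt n}\Big)\,\mathrm{d}a\le e^{-s^2/2}.
\]
\end{enumerate}
\end{Theorem}

By part (ii), the scale $n^{-1/2}$ and the Gaussian tail in \eqref{eq:main} are exact for \emph{every} such seminorm, on average over the amplitude of the signal. If $\I(f^0)=0$, the integrand does not depend on $a$ and no averaging is involved. Part (i) supplies the separate lower bounds for error and roughness that Remark 3 of Muro and van de Geer (2015) leaves open. It allows a data-driven $\lambda$ and does not use their assumption $R_{min}\asymp\tau(f^0)$. A related lower bound on the error, for $q=1$, is Theorem 3.4 of Bellec (2017).

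\subsection{Examples}\label{Ss:examples}

\begin{Example}
Let $q=2$ and $\I^2(f)=\int_0^1|f^{(m)}(x)|^2\mathrm{d}x$, so that $\hat f_\lambda$ is a smoothing spline. Theorem \ref{T:LIL} applies for any design and any tuning rule, for instance cross-validation. Here $n\E U_\lambda^2$ is the trace of the smoother matrix. For equispaced covariates and $n^{-m}\le\lambda\le1$, this trace is of order $\lambda^{-1/m}$ (see Wahba (1990)). As $0\le n\E U_\lambda^2-nW^2(\lambda)\le1$, Condition \ref{C:width} holds with $\alpha=1/m$.
\end{Example}

\begin{Example}
Let $\F=\mathbb{R}^n$, $\I(f)=\sum_{i=2}^n|f_i-f_{i-1}|$ and $q=2$. For $1/n\le\lambda\le1$, the unit ball of $N_\lambda$ has $u$-entropy $\mathcal{O}(1/(\lambda u))$ (see van de Geer (2000)), so Dudley's bound gives $W(\lambda)=\mathcal{O}((n\lambda)^{-1/2})$. Sign vectors that are constant on $\lfloor1/\lambda\rfloor$ blocks of nearly equal length have $N_\lambda\le\sqrt5$, and they give a matching lower bound. Hence Condition \ref{C:width} holds with $\alpha=1$. If $\I(f^0)=\mathcal{O}(1)$, every data-driven $\hat\lambda\in\Lambda$ satisfies
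\[
\hat\tau_{\hat\lambda}/R_0(\hat\lambda)=1+\mathcal{O}_P\big(n^{-1/6}\sqrt{\log n}\big),
\]
while \eqref{eq:MvdG} gives $\mathcal{O}_P(n^{-1/12})$ for fixed $\lambda$. The error has exact order $n^{-1/3}$.
\end{Example}

\subsection{Conclusions}\label{Ss:concl}

The curve $R_0(\cdot)$ describes the trade-off along the whole path when $1<q\le2$, and this fails at $q=1$. In the worst case, choosing $\lambda$ from the data costs exactly a factor of order $\sqrt{\log(nR_0^2)}$. For quadratic penalties the factor is $\sqrt{\log\log(nR_0^2)}$. We have not optimized the numerical constants. We also do not know which of the two orders is correct for total variation with a nonconstant $f^0$.

\section{Proofs}\label{S:proofs}

Each subsection proves one theorem, after the lemmas it needs. We regard all random quantities as functions of the noise vector $e\in\mathbb{R}^n$, evaluated at $e=\epsilon$ unless stated otherwise. Define
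\[
L_\lambda(f,e):=\langle e,f-f^0\rangle_n-\tfrac12\tau_\lambda^2(f),\qquad S_\lambda(e):=\max_{f\in\F}L_\lambda(f,e).
\]
The maximizer is $\hat f_\lambda(e)$, and strong concavity gives
\begin{equation}\label{eq:sc}
L_\lambda(f,e)\le S_\lambda(e)-\tfrac12\|f-\hat f_\lambda(e)\|_n^2,\qquad f\in\F .
\end{equation}

\subsection{Proof of Theorem \ref{T:uniform}}

We cut the path into cells on which $\psi(\lambda):=2n\E S_\lambda$ varies by at most one. Lemma \ref{L:fixed} controls one point of each cell and Lemma \ref{L:bracket} controls the oscillation inside it. Lemma \ref{L:range} bounds the index of a cell in terms of $R_0$.

The first assertion in Lemma \ref{L:basic}(b) is the variational representation of Chatterjee (2014) and Muro and van de Geer (2015). The idea of using the convexity of $\tau^{2/q}$ is from van de Geer and Wainwright (2017, Lemma 5.1).

\begin{Lemma}\label{L:basic}
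(a) For all $e,e'$,
\begin{equation}\label{eq:smooth}
0\le S(e)-L(\hat f(e'),e)\le\tfrac12\|e-e'\|_n^2 .
\end{equation}
The function $S$ is convex, its gradient with respect to $\langle\cdot,\cdot\rangle_n$ is $\hat f-f^0$, and $\|\hat f(e)-\hat f(e')\|_n\le\|e-e'\|_n$.

(b) We have $\max H_n=H_n(\hat\tau)=S$. The function $H_n$ is nondecreasing to the left of $\hat\tau$ and nonincreasing to the right. The function $H$ attains its maximum, and for $R\ge R_{min}$,
\begin{equation}\label{eq:curv}
H_n(R)\le S-\tfrac{q-1}{2}(R-\hat\tau)^2,\qquad H(R)\le H(R_0)-\tfrac{q-1}{2}(R-R_0)^2 .
\end{equation}
\end{Lemma}

\begin{proof}
(a) Put $h=\hat f(e)-\hat f(e')$. By \eqref{eq:sc}, first at $e$ and then at $e'$,
\[
\tfrac12\|h\|_n^2\le S(e)-L(\hat f(e'),e)\le\langle e-e',h\rangle_n-\tfrac12\|h\|_n^2 .
\]
This gives \eqref{eq:smooth} and the Lipschitz bound. The function $S$ is a maximum of affine functions. Since $L(\hat f(e'),e)=S(e')+\langle e-e',\hat f(e')-f^0\rangle_n$, inequality \eqref{eq:smooth} identifies its gradient.

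(b) If $\tau(f)\le R$, then
\begin{equation}\label{eq:LH}
\langle\epsilon,f-f^0\rangle_n-R^2/2\le L(f,\epsilon)\le H_n(\tau(f)).
\end{equation}
Hence $H_n\le S\le H_n(\hat\tau)$. The function $\tau^{2/q}$ is convex, being the $\ell_q$-norm of the pair of nonnegative convex functions $\|f-f^0\|_n^{2/q}$ and $\lambda^{2/q}\I(f)$. Therefore $m(v):=M_n(v^{q/2})$ is concave. So is $H_n(v^{q/2})=m(v)-v^q/2$, which yields the monotonicity. By compactness $m$ is also continuous at its left endpoint. As $|M_n(R)|\le R\|\epsilon\|_n$, the function $H$ is continuous and tends to $-\infty$, so it attains its maximum.

Let $v_0$ maximize $m(v)-v^q/2$. Comparing $v_0$ with $v_0+s(v-v_0)$, using concavity and letting $s\downarrow0$, we get $m(v)-m(v_0)\le\frac q2v_0^{q-1}(v-v_0)$. Thus
\[
2\big\{H_n(v_0^{q/2})-H_n(v^{q/2})\big\}\ge v^q-v_0^q-qv_0^{q-1}(v-v_0)\ge(q-1)\big(v^{q/2}-v_0^{q/2}\big)^2 .
\]
The last step is equivalent to $(2-q)v^q+2(q-1)(vv_0)^{q/2}\ge qvv_0^{q-1}$, which is the weighted arithmetic-geometric mean inequality. The same argument applies to $\E m$.
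\end{proof}

\begin{Lemma}\label{L:fixed}
For fixed $\lambda$, $s\ge0$ and either choice of sign,
\[
\PP\big(\pm\sqrt{(q-1)n}\,(\hat\tau-R_0)\ge s\big)\le e^{-s^2/2}.
\]
Moreover, $\E S\le H(R_0)+(2\log2)/n$.
\end{Lemma}

\begin{proof}
Fix $R\ge R_{min}$. Let $A_\pm=\{e:\pm(\hat\tau(e)-R)\ge0\}$, and let $d_\pm$ be the $\|\cdot\|_n$-distance from $\epsilon$ to $A_\pm$. If $\epsilon\notin A_\pm$ and $e'\in A_\pm$, then $R$ lies between $\hat\tau(\epsilon)$ and $\hat\tau(e')$. By Lemma \ref{L:basic} and \eqref{eq:LH},
\[
H_n(R)\ge H_n(\hat\tau(e'))\ge L(\hat f(e'),\epsilon)\ge S-\tfrac12\|\epsilon-e'\|_n^2 .
\]
Hence
\begin{equation}\label{eq:dist}
S-H_n(R)\le d_\pm^2/2\qquad\text{whenever }\epsilon\notin A_\pm .
\end{equation}
Suppose that $\pm(R-R_0)\ge0$. On $A_\pm$ we have $H_n(R_0)\le H_n(R)$ by monotonicity. So $H_n(R_0)-H_n(R)\le d_\pm^2/2$ everywhere. Taking expectations and applying Lemma \ref{L:T2},
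\[
\PP(\epsilon\in A_\pm)\le\exp\{-n(H(R_0)-H(R))\}.
\]
The first claim follows from \eqref{eq:curv} and $\hat\tau\ge R_{min}$. For the second, let $R$ be a median of $\hat\tau$. By \eqref{eq:dist}, $S-H_n(R)\le(d_+^2+d_-^2)/2$ everywhere. Both sets have probability at least $1/2$, so Lemma \ref{L:T2} gives $\E S-H(R)\le(2\log2)/n$.
\end{proof}

The next lemma is where the symmetry and homogeneity of $\I$ enter.

\begin{Lemma}\label{L:range}
For all $\lambda>0$, we have $-nR_0^2(\lambda)\le\psi(\lambda)\le7nR_0^2(\lambda)+3$.
\end{Lemma}

\begin{proof}
First, $\E S\ge\E L(f_{min},\epsilon)=-R_{min}^2/2\ge-R_0^2/2$. Next, $(2x+y)^p\le3(2x^p+y^p)$ for $x,y\ge0$ and $p\in[1,2]$. So $\tau(f)\le R_0$ implies $\tau(2f-f_{min})\le3R_0$. Since $\E\langle\epsilon,f_{min}-f^0\rangle_n=0$, it follows that $M(3R_0)\ge2M(R_0)$. Together with $H(3R_0)\le H(R_0)$, this gives $M(R_0)\le4R_0^2$. Lemma \ref{L:fixed} now yields $\psi\le7nR_0^2+4\log2$.
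\end{proof}

\begin{Lemma}\label{L:bracket}
Let $\lambda\le\mu$ and $\Delta:=2n(S_\lambda-S_\mu)$. Then
\[
n\|\hat f_\lambda-\hat f_\mu\|_n^2\le\Delta,\qquad(q-1)n(\hat\tau_\lambda-\hat\tau_\mu)^2\le\Delta,
\]
and $\sqrt\Delta$ is a $1$-Lipschitz function of $e$ for the Euclidean norm.
\end{Lemma}

\begin{proof}
As $\tau_\lambda\le\tau_\mu$, we have $S_\mu\le L_\lambda(\hat f_\mu,e)$, and \eqref{eq:sc} gives the first inequality. For the same reason $S_\mu=H_{n,\mu}(\hat\tau_\mu)\le H_{n,\lambda}(\hat\tau_\mu)$, and \eqref{eq:curv} gives the second. By Lemma \ref{L:basic}(a), the Euclidean gradient of $\Delta$ is $2(\hat f_\lambda-\hat f_\mu)$, whose length is at most $2\sqrt\Delta$. So $\sqrt{\Delta+\eta}$ is $1$-Lipschitz for every $\eta>0$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:uniform}]
For $j\in\mathbb{Z}$, let $\Lambda_j=\{\lambda:j\le\psi(\lambda)<j+1\}$, and discard the empty cells. Pick $\lambda_j\in\Lambda_j$ and put
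\[
\Delta_j:=\sup_{\lambda,\mu\in\Lambda_j}2n(S_\lambda-S_\mu).
\]
Since $S_\lambda$ is nonincreasing in $\lambda$, this supremum is an increasing limit along a nonrandom sequence of pairs. Hence $\E\Delta_j\le1$, and $\sqrt{\Delta_j}$ is $1$-Lipschitz. By Lemma \ref{L:Gauss},
\begin{equation}\label{eq:cell}
\PP\big(\sqrt{\Delta_j}>1+s\big)\le e^{-s^2/2},\qquad s\ge0 .
\end{equation}
Write $\nu=\sqrt{(q-1)n}$. Integrating the tails in Lemma \ref{L:fixed} gives $\nu^2\E(\hat\tau_\lambda-R_0(\lambda))^2\le2+2\log2<4$. For $\lambda\in\Lambda_j$, Lemma \ref{L:bracket} then shows that
\[
\nu|R_0(\lambda)-R_0(\lambda_j)|\le2+\E\sqrt{\Delta_j}+2\le5 .
\]

Let $s_j^2=2t+4\log(3+3|j|)$. The probability that $\nu|\hat\tau_{\lambda_j}-R_0(\lambda_j)|>s_j$ or $\sqrt{\Delta_j}>1+s_j$ for some $j$ is at most
\[
\sum_{j\in\mathbb{Z}}\frac{3e^{-t}}{9(1+|j|)^2}\le e^{-t}.
\]
Outside this event, every $\lambda\in\Lambda_j$ satisfies $\nu|\hat\tau_\lambda-R_0(\lambda)|\le2s_j+6$. By Lemma \ref{L:range}, $3+3|j|\le21(1+nR_0^2(\lambda))$. Since $4\sqrt{\log21}<7$, we obtain \eqref{eq:main}.

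For the second statement, $\sqrt n\|\hat f_{\lambda_j}-f^0\|_n$ is $1$-Lipschitz by Lemma \ref{L:basic}(a), so Lemma \ref{L:Gauss} gives the tail bound at $\lambda_j$. On $\Lambda_j$, the variable $\sqrt n\|\hat f_\lambda-f^0\|_n$ oscillates by at most $\sqrt{\Delta_j}$, and its mean by at most one. The rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp}}

We construct a norm for which $k$ independent blocks of noise enter the fit one after another, each being frozen before the next one starts. Throughout, $q$ is fixed and $k\to\infty$.

\emph{Step 1: the norm.} Let $D=4k^2\lceil1/(q-1)\rceil$, where $k$ is the largest integer with $1+kD^2\le n$. Then $n\asymp k^5$. Let $\F$ be the coordinate subspace of vectors $f=(u,g_1,\dots,g_k)$ with $u\in\mathbb{R}$ and $g_i\in\mathbb{R}^{D^2}$. With $\omega_i=1+i/k$ and $A>0$, put
\[
\I(f)=\sum_{i=1}^k\Big\{\omega_i|g_i|+2\max\big(|g_i|,k|u|/A\big)\Big\},\qquad f^0=(A,0,\dots,0).
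\]
Let $\epsilon_0$ be the noise in the coordinate $u$. Let $\xi_i$ be the Euclidean norm of the noise in block $i$, and set $\zeta_i=\xi_i-D$. For $j=1,\dots,k$, define
\[
\kappa_j=\frac{D-k/2}{\omega_j},\quad I_j=2k^2+k\sum_{i<j}\omega_i+\frac{k\omega_j}2,\quad\theta_j=\frac{2\kappa_j}{qI_j^{q-1}},\quad\lambda_j=\sqrt{\frac{\theta_j}n}.
\]
As $2k^2\le I_j\le4k^2$, all $\lambda_j$ lie in $[\lambda_n^*,2\lambda_n^*]$, where $\lambda_n^*=\min_j\lambda_j$.

Let $A\to\infty$ with $k$ fixed. As a function of $f-f^0$, the criterion converges locally uniformly to the one in which $k|u|/A$ is replaced by $k$. The criteria are uniformly strongly convex, so the minimizers $\hat f-f^0$ and the trade-offs converge for each $\epsilon$. Choose $A$ so large that, with probability at least $1-1/k$, every $\sqrt n\hat\tau_{\lambda_j}$ is within $1/k$ of its limit.

\emph{Step 2: the limit problem.} Here $\hat u-A=\epsilon_0$, and $\hat g_i$ points in the direction of the noise in block $i$. At $\lambda_j$, the lengths $\rho_i=|\hat g_i|$ minimize
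\[
\sum_i(\xi_i-\rho_i)^2+\theta_jI(\rho)^q,\qquad I(\rho):=\sum_i\{\omega_i\rho_i+2\max(\rho_i,k)\},
\]
over $\rho\ge0$. Put $\kappa=q\theta_jI(\rho)^{q-1}/2$. By the subgradient conditions, $\rho$ is optimal if
\begin{equation}\label{eq:KKT}
\rho_i=\min\{k,(\xi_i-\omega_i\kappa)_+\}\quad\text{and}\quad\xi_i\le3\kappa\qquad\text{for all }i .
\end{equation}
We work on the event that $|\epsilon_0|$ and all $|\zeta_i|$ are at most $3\sqrt{\log k}$. Its probability tends to one by Lemma \ref{L:Gauss}.

Try $\rho_i=k$ for $i<j$, $\rho_i=0$ for $i>j$, and $\rho_j=k/2+x$ with $|x|\le k/2$. Then $\kappa=\kappa(x)=\kappa_j(1+\omega_jx/I_j)^{q-1}$. Since $(q-1)D\le8k^2$, we have $0\le\kappa'(x)\le8$. The equation $\rho_j=\xi_j-\omega_j\kappa$ reads
\[
x+\omega_j(\kappa(x)-\kappa_j)=\zeta_j .
\]
It has a solution $x_j$ between $\zeta_j/17$ and $\zeta_j$. For large $k$ we have $\kappa(x_j)\ge0.4D\ge1.6k^2$, so $\xi_i\le3\kappa$. Moreover,
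\[
\xi_i-\omega_i\kappa=\rho_j+\zeta_i-\zeta_j+(j-i)\kappa/k
\]
exceeds $k$ for $i<j$ and is negative for $i>j$. This verifies \eqref{eq:KKT}.

\emph{Step 3: the trade-off.} In the limit problem, $n\hat\tau_{\lambda_j}^2=\epsilon_0^2+T_j(x_j)$, where
\[
T_j(x)=(j-1)k^2+(k/2+x)^2+\theta_j(I_j+\omega_jx)^q .
\]
We have $T_j'(0)=2D$ and $0\le T_j''\le34$. Also $m_j^2:=T_j(0)$ lies between two absolute constant multiples of $Dk^2$. Returning to our finite $A$, we conclude that with probability tending to one, uniformly in $j$,
\begin{equation}\label{eq:expand}
\sqrt n\,\hat\tau_{\lambda_j}=m_j+\frac{D}{m_j}\,x_j+o(1).
\end{equation}
Here $D/m_j$ lies between two absolute constant multiples of $(q-1)^{-1/2}$. The variables $\zeta_j$ are identically distributed and bounded in probability. Comparing \eqref{eq:expand} with Lemma \ref{L:fixed} for each $j$ separately therefore gives the nonrandom bound $\max_j|m_j-\sqrt nR_0(\lambda_j)|=\mathcal{O}(1)$. In particular $nR_0^2(\lambda_j)\asymp k^4\asymp n^{4/5}$.

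The Berry-Esseen theorem, applied to the chi-square variable $\xi_j^2$, gives
\[
\PP\big(\zeta_j\ge\tfrac12\sqrt{\log k}\big)\ge k^{-1/4+o(1)}-\mathcal{O}(1/D).
\]
By independence, $\max_j\zeta_j\ge\frac12\sqrt{\log k}$ with probability tending to one. Let $\hat\lambda$ be the $\lambda_j$ with the largest $\xi_j$. It is a function of $Y$, because $f^0$ vanishes on the blocks. The theorem follows from \eqref{eq:expand} and $\log(1+nR_0^2(\hat\lambda))=(4+o(1))\log k$. \qed

\subsection{Proof of Theorem \ref{T:LIL}}

Under either assumption, $\tau_\lambda^2(f)=R_{min}^2+N_\lambda^2(f-f_{min})$. Hence
\[
M_n(R)=\langle\epsilon,f_{min}-f^0\rangle_n+U_\lambda\sqrt{R^2-R_{min}^2},
\]
so that $\hat\tau_\lambda^2=R_{min}^2+U_\lambda^2$ and $R_0^2=R_{min}^2+W^2$. Thus $|\hat\tau_\lambda-R_0|\le|U_\lambda-W|$ and $W\le R_0$, and it suffices to treat $f^0=0$.

In that case $X_\lambda:=nU_\lambda^2=2nS_\lambda$ has mean $\psi(\lambda)$, and $\sqrt{X_\lambda}$ is $1$-Lipschitz. By Lemma \ref{L:Gauss}, $nW^2\le\psi\le nW^2+1$. We now use chaining along the ordered family, as is done for linear smoothers, with Lemma \ref{L:bracket} in place of linearity. Below, $C$ denotes absolute constants.

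If $\sqrt\Delta$ is $1$-Lipschitz and $u\ge1$, Lemma \ref{L:Gauss} gives $|\sqrt\Delta-\sqrt{\E\Delta}|\le1+\sqrt{2u}$ with probability at least $1-2e^{-u}$. On that event,
\begin{equation}\label{eq:Bern}
|\Delta-\E\Delta|\le C\big(\sqrt{u\,\E\Delta}+u\big).
\end{equation}
Fix an integer $m\ge1$ and $s\ge1$. For $l=0,\dots,m$, split $[0,2^m)$ into $2^l$ equal half-open intervals. For each interval that meets the range of $\psi$, select one tuning parameter mapped into it. For $\psi(\lambda)<2^m$, let $p_l(\lambda)$ be the point selected for the interval of level $l$ that contains $\psi(\lambda)$.

At level $l\ge1$ there are at most $2^l$ increments $X_{p_l(\lambda)}-X_{p_{l-1}(\lambda)}$. Each equals $\pm\Delta$, with $\Delta$ as in Lemma \ref{L:bracket} and $\E\Delta\le2^{m-l+1}$. Apply \eqref{eq:Bern} to them with $u=s+l$, and to $X_{p_0}$ with $u=s$. Finally, $\lambda$ and $p_m(\lambda)$ lie in the same cell $\Lambda_j$, so their centered increment is at most $\Delta_j+1$ in absolute value. By \eqref{eq:cell}, all these $\Delta_j$ are at most $C(s+m)$ with probability at least $1-e^{-s}$. Summing over the levels, with probability at least $1-Ce^{-s}$,
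\[
\sup_{\psi(\lambda)<2^m}|X_\lambda-\psi(\lambda)|\le C\big(\sqrt{2^ms}+m(m+s)\big).
\]

Let $\Gamma_m=\{\lambda:2^{m-1}\le\psi(\lambda)<2^m\}$ for $m\ge1$, and $\Gamma_0=\{\lambda:\psi(\lambda)<1\}$. If $s\le m$, dividing by $\sqrt{\psi(\lambda)}$ shows that
\[
\PP\Big(\sup_{\lambda\in\Gamma_m}\sqrt n\,|U_\lambda-W(\lambda)|>C\sqrt s\Big)\le Ce^{-s}.
\]
If $s>m$, which includes $m=0$, the same bound follows from Theorem \ref{T:uniform}. Take $s=t+C_0+2\log(m+1)$ with a large absolute constant $C_0$, and sum over $m$. Since $m\le1+\log_2(1+nW^2(\lambda))$ on $\Gamma_m$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{T:lower}}

Let $q=2$. Put $w=\hat f_\lambda-f^0$, $b=\lambda\I(\hat f_\lambda)$ and $z=(w,b)$. We give such pairs the norm $\|z\|^2=\|w\|_n^2+b^2$, so that $\|z\|=\hat\tau_\lambda$. Let $z_0=(v,b_0)$ be the pair obtained from the same noise when the true function is zero. Maximizing along rays shows that the maximum of $L$ is then $U_\lambda^2/2$, and that
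\[
\|z_0\|=N_\lambda(v)=U_\lambda,\qquad\langle e,v\rangle_n=U_\lambda^2 .
\]

\begin{Lemma}\label{L:pairs}
Let $\beta=\lambda\I(f^0)$. For all $e,e'$ and $\mu>0$,
\begin{enumerate}
\item[(a)] $U_\mu^2\le\|w\|_n^2+(\lambda b/\mu)^2$, and in particular $U_\lambda\le\hat\tau_\lambda$;
\item[(b)] $\|z(e)-z(e')\|\le\|e-e'\|_n$;
\item[(c)] $\|z-z_0\|^2\le4\beta U_\lambda+\beta^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $r=e-w$ be the residual. Perturbing $\hat f$ in a direction $g\in\F$, and rescaling $\hat f$, gives
\[
|\langle r,g\rangle_n|\le b\lambda\I(g),\qquad\langle r,\hat f\rangle_n=b^2 .
\]
So $\langle e,g\rangle_n\le\|w\|_n\|g\|_n+b\lambda\I(g)$, and (a) follows from the Cauchy-Schwarz inequality. For the fits to any two data vectors, the display implies
\[
\langle r-r',\hat f-\hat f'\rangle_n\ge(b-b')^2 .
\]
If the true functions agree, this reads $\|z-z'\|^2\le\langle e-e',w-w'\rangle_n$, which gives (b). If instead the noise vectors agree and the second true function is zero, it reads
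\[
\|z-z_0\|^2\le\langle r-r',f^0\rangle_n\le\beta(b+b_0)\le2\beta U_\lambda+\beta\|z-z_0\| .
\]
Bounding the last term by $(\beta^2+\|z-z_0\|^2)/2$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}(i)]
By Lemma \ref{L:pairs}(c), $\hat\tau_\lambda\le2U_\lambda+2\beta$. Also $U_\lambda$ is nonincreasing in $\lambda$. Hence, on the event $U_{\delta_n/B}\le2W(\delta_n/B)$, we have $\hat\tau_\lambda\le C_1\delta_n$ on $\Lambda$ for a constant $C_1$. This gives the upper bounds. If also $U_{k\delta_n}\ge W(k\delta_n)/2$, then Lemma \ref{L:pairs}(a) yields, for all $\lambda\in\Lambda$,
\[
\tfrac12c_1k^{-\alpha/2}\delta_n\le\|w\|_n+Bb/k .
\]
As $\alpha<2$, there is a large $k$ with $BC_1/k\le c_1k^{-\alpha/2}/4$. This bounds $\|w\|_n$ from below. There is also a small $k$ with $C_1\le c_1k^{-\alpha/2}/4$. This bounds $b$ from below. By Lemma \ref{L:Gauss}, each of the three events used fails with probability at most $\exp(-cn\delta_n^2)$.
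\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}(ii)]
The upper bound is Lemma \ref{L:fixed}. For the lower bound we push the noise in the direction of its own fit $v$. Fix $\lambda\in\Lambda$ and write $U=U_\lambda$ and $W=W(\lambda)\asymp\delta_n$. From now on a subscript $a$ refers to the true function $af^0$.

\emph{Step 1: averaging over the amplitude.} By part (i) with true function zero, and by Lemma \ref{L:Gauss}, there is a constant $\gamma\in(0,1]$ such that
\[
\Omega:=\{\|v\|_n\ge\gamma W,\ U\le2W\}
\]
has probability at least $1/2$. Choose a constant $a_0\in(0,1]$ with $a_0\lambda\I(f^0)\le\gamma^4W/612$. By Lemma \ref{L:pairs}(c),
\begin{equation}\label{eq:close}
\|z_a(e)-z_0(e)\|\le\gamma^2W/6\qquad\text{if }0\le a\le a_0\text{ and }U(e)\le4W .
\end{equation}
By homogeneity, $S_a(e)=a^2S_1(e/a)$. Lemma \ref{L:basic}(a) then gives
\[
\frac{\mathrm{d}}{\mathrm{d}a}\frac{S_a(e)}{a}=S_1(e/a)-\langle e/a,w_1(e/a)\rangle_n=-\frac{\hat\tau_a^2(e)}{2a^2}.
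\]
Let $\pi$ be the probability measure with density $a_0/a^2$ on $[a_0/2,a_0]$. Integrating,
\[
Q:=\int\hat\tau_a^2\,\pi(\mathrm{d}a)=4S_{a_0/2}-2S_{a_0}.
\]
The gradient of $Q-U^2$ is therefore $4(w_{a_0/2}-v)-2(w_{a_0}-v)$. By \eqref{eq:close}, its $\|\cdot\|_n$-norm is at most $\gamma^2W$ wherever $U\le4W$.

\emph{Step 2: moving the noise.} For $\eta>0$, let $\epsilon'=\epsilon+\eta v(\epsilon)$ and $G_a=\hat\tau_a(\epsilon')-\hat\tau_a(\epsilon)$. Put $p=\gamma^2/20$. We claim that on $\Omega$,
\begin{equation}\label{eq:gain}
\pi\{a:G_a\ge p\eta W\}\ge p/2 .
\end{equation}
Suppose first that $\eta\le1$. Then $U\le4W$ on the segment from $\epsilon$ to $\epsilon'$. The function $U^2$ is convex with gradient $2v$, so
\[
Q(\epsilon')-Q(\epsilon)\ge2\eta\|v\|_n^2-\eta\gamma^2W\|v\|_n\ge\eta\gamma^2W^2 .
\]
By \eqref{eq:close}, $\hat\tau_a(\epsilon')+\hat\tau_a(\epsilon)\le10W$. Hence $\int(G_a)_+\,\mathrm{d}\pi\ge2p\eta W$. Since $G_a\le2\eta W$ by Lemma \ref{L:pairs}(b), the claim follows. If $\eta>1$, Lemma \ref{L:pairs}(a) gives
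\[
\hat\tau_a(\epsilon')\ge U(\epsilon')\ge\frac{\langle\epsilon',v\rangle_n}{U}=U+\frac{\eta\|v\|_n^2}{U}\ge U+\frac{\eta\gamma^2W}{2},
\]
while $\hat\tau_a(\epsilon)\le U+\gamma^2W/6$. So $G_a\ge p\eta W$ for all $a\le a_0$.

Draw $a$ from $\pi$, independently of $\epsilon$, and let
\[
E=\{(a,e):\hat\tau_a(e)\ge R_{0,a}+s/\sqrt n\}.
\]
Define $s_0>0$ by $e^{-s_0^2/2}=p/8$, and take $\eta=(s+s_0)/(p\sqrt nW)$. By \eqref{eq:gain}, $G_a\ge(s+s_0)/\sqrt n$ with probability at least $p/4$. By Lemma \ref{L:fixed}, $\hat\tau_a(\epsilon)<R_{0,a}-s_0/\sqrt n$ with probability at most $p/8$. Hence $\PP((a,\epsilon')\in E)\ge p/8$.

\emph{Step 3: the cost of the move.} The map $v$ is $1$-Lipschitz and is the gradient of a convex function. So its Jacobian $J$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$, and $e\mapsto e+\eta v(e)$ is a bi-Lipschitz bijection. By a change of variables, the Kullback-Leibler divergence of the law of $\epsilon'$ from that of $\epsilon$ is
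\[
K=\E\big[\eta\,\epsilon^Tv+\tfrac12\eta^2|v|^2-\log\det(\mathrm{Id}+\eta J)\big].
\]
Gaussian integration by parts gives $\E\tr J=\E\epsilon^Tv=n\E U^2$. Moreover, $|v|^2\le nU^2$ and $\log\det(\mathrm{Id}+\eta J)\ge(\eta-\eta^2/2)\tr J$. As $nW^2\ge1$ for large $n$,
\[
K\le\eta^2n\E U^2\le2\eta^2nW^2=2(s+s_0)^2/p^2 .
\]
Lemma \ref{L:entropy} now gives
\[
\PP((a,\epsilon)\in E)\ge\exp\{-8(K+\log2)/p\}\ge c\,e^{-Cs^2}.
\]
The density of $\pi$ is at most $4/a_0$, and the result follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B} Bellec, P. C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.
\bibitem{BT} Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
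\bibitem{C} Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2340--2381.
\bibitem{K} Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22, 835--866.
\bibitem{MM} Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49, 2313--2335.
\bibitem{MG} Muro, A. and van de Geer, S. (2015). Concentration behavior of the penalized least squares estimator. arXiv:1511.08698.
\bibitem{P} Pathak, R. (2026). On the metric projection onto a convex set: reverse H\"older inequalities and upper bounds. arXiv:2607.05117.
\bibitem{PZ} Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
\bibitem{S} Shang, Z. (2026). On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.
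\bibitem{T} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\bibitem{G} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem{GW} van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A} 79, 159--200. arXiv:1512.00677.
\bibitem{W} Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{Lemma}[Gaussian concentration; see Boucheron et al.\ (2013)]\label{L:Gauss}
If $F:\mathbb{R}^n\to\mathbb{R}$ is $1$-Lipschitz for the Euclidean norm, then $\operatorname{Var}F(\epsilon)\le1$ and $\PP(F(\epsilon)-\E F(\epsilon)\ge s)\le e^{-s^2/2}$ for all $s\ge0$.
\end{Lemma}

\begin{Lemma}[Talagrand (1996)]\label{L:T2}
If a law has Kullback-Leibler divergence $K$ from that of $\epsilon$, then a vector $\epsilon'$ with this law can be coupled with $\epsilon$ so that $\E|\epsilon-\epsilon'|^2\le2K$. In particular, for every Borel set $A$ of positive Gaussian measure,
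\[
\E\inf_{e\in A}|\epsilon-e|^2\le2\log\frac1{\PP(\epsilon\in A)} .
\]
\end{Lemma}

The second statement follows by taking for $\epsilon'$ the vector $\epsilon$ conditioned on $A$, an argument due to Marton (see Boucheron et al.\ (2013), Chapter 8).

\begin{Lemma}[Data processing; see Boucheron et al.\ (2013), Chapter 4]\label{L:entropy}
If $P'$ has Kullback-Leibler divergence $K$ from $P$, then $P'(E)\log(1/P(E))\le K+\log2$ for every event $E$.
\end{Lemma}

\end{document}
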